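# Pricing Pair-Specific Network Effects: Participation Noise and the Determinacy of Platform Competition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In standard models, platforms that charge for both access and interactions face a continuum of equilibria. I show that the continuum disappears when finitely many agents with symmetric pair-specific benefits follow logit best responses, as in Hoshino and Pancs (2026). For any number of platforms and any strength of network effects, a mixed equilibrium exists and pure equilibria are finite in number. In each pure equilibrium, a platform's revenue has a zero cross-partial derivative in the access prices of any two potential partners.

Suppose also that standalone values are bounded and network effects are weak relative to the noise, by a margin independent of market size and network structure. Then exactly one pure equilibrium has small interaction prices. It is strict against all deviations and can be approximated in randomized polynomial time. As the market is replicated, it converges to one member of the standard model's continuum. To first order in network effects, symmetric duopolists who nearly cover the market take about two thirds of each interaction benefit.

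*Keywords:* two-sided markets, platform competition, two-part tariffs, equilibrium selection, Boltzmann machines

*JEL Classification Numbers:* C62, D43, D85, L13

## 1 Introduction

A platform can charge its users for showing up, for interacting, or for both. The standard theory of two-sided markets does not say which it should do. With a continuum of agents, turnout is deterministic. A platform can therefore raise its commission, rebate the proceeds through the access price, and change neither participation nor revenue. Its rivals are affected, however, because the commission determines how easily its users can be poached. Armstrong (2006) showed that the result is a continuum of equilibria with different profits. Most later work avoids the problem by fixing the form of the tariff in advance.

Hoshino and Pancs (2026), henceforth HP, propose a different model of demand. Finitely many agents, with arbitrary pair-specific benefits, revise their participation by noisy best responses. Turnout then follows a Boltzmann distribution. HP show how to estimate the benefits, and they price a monopoly platform as the noise vanishes. They leave open both pricing at a fixed noise level and pricing by competing platforms.

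This paper shows that HP's demand model removes Armstrong's indeterminacy. When turnout fluctuates, a commission is more than a transfer, because it changes the correlation between two agents' decisions. The platform's incentive to use it takes a simple form. At any pure equilibrium, its expected revenue $\Pi$ satisfies

$$\frac{\partial^2\Pi}{\partial p_i\,\partial p_j}=0$$

for the access prices $p_i$ and $p_j$ of every two potential partners (Proposition 1). I call this condition *separability*. It supplies one equation per interaction price, which is exactly what the standard model lacks.

Three theorems follow.

- **Every market.** A mixed equilibrium exists, and there are only finitely many pure equilibria (Theorem 1). No genericity assumption is needed, so homogeneous markets are covered.
- **Weak network effects.** Suppose standalone values are bounded and each agent's total network effect is a small enough multiple of the noise. Then exactly one pure equilibrium has small interaction prices, and it can be approximated in randomized polynomial time (Theorem 2). The threshold is the same for all market sizes and all networks, dense or sparse, with benefits of either sign. In this range, the theorem solves both of HP's pricing problems.
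- **Large markets.** At any strength of network effects, separability survives in limits of pure equilibria at which demand is regular. With weak effects, the deterministic model has an equilibrium for *every* small matrix of interaction prices, and the finite markets converge to just one of them (Theorem 3).

The selected tariff differs from the customary ones. Platforms neither forgo commissions nor insulate their users by taking the whole interaction benefit. In a symmetric market, to first order in network effects, a monopolist's commission rate equals its market share. With $K$ platforms, the first-order rate approaches $K/(K^2-K+1)$ as the market becomes covered (Proposition 2 and Example 1).

The main difficulty is global optimality. Revenue is a ratio of exponentially long sums and is not concave in prices. A deviating platform can also create arbitrarily strong network effects of its own, and with them tipping and slow mixing. The proof bounds the gain from any deviation by the changes that it induces in agents' conditional choice probabilities. It requires no regularity of the distribution that the deviation produces.

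The results have limits. I do not compute the threshold for weak effects. Beyond it, I do not prove that competing platforms have a pure equilibrium. Within it, I do not exclude finitely many further oligopoly equilibria with large interaction prices.

### Related Literature

Three strands of work are relevant: on the indeterminacy of platform tariffs, on competition with a given tariff form, and on the mathematical tools.

The closest paper is Reisinger (2014). He obtains a unique duopoly equilibrium in two-part tariffs by letting users differ in how much they trade. His mechanism is price discrimination among users who face the same tariff, a motive that is absent when prices are personalized. White and Weyl (2016), building on Weyl (2010), select an equilibrium by requiring tariffs to insulate users. Ekmekci, White and Wu (2022) assume competition in net fees. The idea that uncertainty can discipline competition in price schedules is due to Klemperer and Meyer (1989). Their demand shock is exogenous. Here, the fluctuations come from agents' own revisions, and prices shape their distribution.

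Tan and Zhou (2021) and Chica, Guo and Lerman (2025) study symmetric equilibria in access prices with homogeneous network effects. The latter prove existence and uniqueness under logit demand for small cross-side effects. Chen, Zenou and Zhou (2018) and Li, Sun, Song and Wu (2026) allow arbitrary networks and personalized prices, with deterministic linear demand and no interaction prices. Chan (2021) selects among users' equilibria by maximizing a potential. I know of no earlier determinacy result for interaction prices under pair-specific network effects.

Finiteness rests on Ax's (1971) theorem, whose use to isolate the solutions of exponential equations is standard in model theory. The proof of Theorem 2 uses the policy-comparison identity of dynamic programming (Howard, 1960), Dobrushin's (1970) coupling, and an expansion of the dynamics in the spirit of Holley and Stroock (1976).

## 2 The Model

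There are $K\ge1$ platforms and finitely many agents, divided into two sides. Each agent has a nonempty menu of platforms and uses at most one of them at a time.

An **account** is an agent together with a platform on his menu. Let $N$ be the set of accounts and $N_k$ the set of accounts at platform $k$. Write $i\sim l$ if accounts $i$ and $l$ have the same owner, including when $i=l$. A **link** is an unordered pair of accounts at the same platform whose owners are on opposite sides. Let $\Lambda_k$ be the set of links at platform $k$, and let $\Lambda=\bigcup_k\Lambda_k$. A participation profile is a vector $x\in\{0,1\}^N$ with at most one active account per agent. The set of profiles is $X$.

An active account $i$ yields the standalone value $b_i\in\mathbb R$. If linked accounts $i$ and $j$ are both active, each also yields $W_{ij}=W_{ji}\in\mathbb R$. Platform $k$ chooses a **tariff**, which consists of an access price $p_i\in\mathbb R$ for each $i\in N_k$ and an interaction price $P_{ij}=P_{ji}\in\mathbb R$ for each link in $\Lambda_k$. Both partners pay the interaction price. The matrices $W$ and $P$ are zero off the links. Define

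$$\theta=(h,J)=\Big(\frac{b-p}{\sigma},\frac{W-P}{\sigma}\Big),\qquad u_i(x)=h_i+\sum_jJ_{ij}x_j,\qquad q_i(x)=\frac{e^{u_i(x)}}{1+\sum_{l\sim i}e^{u_l(x)}},$$

where $\sigma>0$ is the scale of noise.

At each step, a randomly chosen agent activates his account $i$ with probability $q_i(x)$, and stays out with the remaining probability. The stationary distribution is

$$\mathbb P_\theta(x)\propto\exp\Big(h^\top x+\tfrac12x^\top Jx\Big),\qquad x\in X,\tag{1}$$

because $q_i$ is the probability that $x_i=1$ under (1), conditional on the other agents' choices. Write $m_i=\mathbb E x_i$. Platform $k$'s realized and expected revenues are

$$R_k(x)=\sum_{i\in N_k}p_ix_i+2\sum_{\{i,j\}\in\Lambda_k}P_{ij}x_ix_j,\qquad \Pi_k=\mathbb E R_k.\tag{2}$$

Platforms choose tariffs simultaneously. An **equilibrium** is a Nash equilibrium of this game, in pure strategies unless stated otherwise. For a matrix $M$, let $\|M\|=\max_i\sum_j|M_{ij}|$.

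### Discussion of the Model's Assumptions

With $K=1$, distribution (1) is HP's stochastic best-response equilibrium, and maximizing (2) is their problem (9). Their competitive bottleneck is the case in which $K=2$, drivers have both platforms on their menus, and riders have one. Full menus give single-homing on both sides. An agent who can use several platforms at once is represented by several agents with singleton menus. Constant marginal costs can be absorbed into $b$ and $W$.

As in HP, benefits and interaction prices are symmetric within a pair, and platforms know the parameters and care about long-run revenue. Whether the noise represents mistakes or taste shocks does not matter for revenue.

## 3 Equilibrium

### 3.1 Separability

**Proposition 1 (Separability).** *At every price profile, for every link $\{i,j\}\in\Lambda_k$,*

$$\frac{\partial\Pi_k}{\partial P_{ij}}=m_j\frac{\partial\Pi_k}{\partial p_i}+m_i\frac{\partial\Pi_k}{\partial p_j}-\sigma\frac{\partial^2\Pi_k}{\partial p_i\partial p_j}.\tag{3}$$

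*Hence the platforms' first-order conditions are equivalent to*

$$\frac{\partial\Pi_k}{\partial p_i}=0\quad(i\in N_k),\qquad\frac{\partial^2\Pi_k}{\partial p_i\partial p_j}=0\quad(\{i,j\}\in\Lambda_k),\qquad k=1,\dots,K.\tag{4}$$

*Proof.* Let $\kappa=\mathbb E[(x_i-m_i)(x_j-m_j)(R_k-\Pi_k)]$. Differentiating (1) and (2) gives

$$\frac{\partial\Pi_k}{\partial p_i}=m_i-\frac{\operatorname{Cov}(x_i,R_k)}{\sigma},\qquad\frac{\partial\Pi_k}{\partial P_{ij}}=2\mathbb E[x_ix_j]-\frac{\operatorname{Cov}(x_ix_j,R_k)}{\sigma},\tag{5}$$

and

$$\frac{\partial^2\Pi_k}{\partial p_i\partial p_j}=\frac{\kappa}{\sigma^2}-\frac{2\operatorname{Cov}(x_i,x_j)}{\sigma}.$$

Now substitute $\operatorname{Cov}(x_ix_j,R_k)=\kappa+m_j\operatorname{Cov}(x_i,R_k)+m_i\operatorname{Cov}(x_j,R_k)$. ∎

To interpret (3), raise $P_{ij}$ by a small $\eta$, cut $p_i$ by $\eta m_j$, and cut $p_j$ by $\eta m_i$. With deterministic turnout, nothing changes. Here, the owner of $i$ faces the random surcharge $\eta(x_j-m_j)$, and the two agents become less likely to show up together. The last term of (3) is what this change is worth to the platform.

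One consequence holds at every strength of network effects: unless $W=0$, there is no equilibrium in which all platforms insulate their users by setting $P=W$. Agents would then be independent, and the cross-partial derivative in (4) would equal $2W_{ij}m_i(1-m_i)m_j(1-m_j)/\sigma^2$.

### 3.2 Arbitrary Network Effects

**Theorem 1 (No Continuum).** *For every market, every $(W,b)$, and every $\sigma>0$:*

*(i) A mixed equilibrium exists. If $K=1$, a revenue-maximizing tariff exists.*

*(ii) System (4) has finitely many solutions. In particular, the set of pure equilibria is finite, though possibly empty if $K\ge2$.*

Part (i) needs an argument because prices are unbounded. It is proved in Appendix A.1. Part (ii) uses two published results.

- A subset of $\mathbb R^d$ defined by polynomial equations in the coordinates and their exponentials is a finite union of points and connected real-analytic submanifolds (Wilkie, 1996; van den Dries and Miller, 1994).
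- Let $y_1,\dots,y_r\in t\,\mathbb C[[t]]$, with $r\ge1$, be linearly independent over $\mathbb Q$. Then the field $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$ (Ax, 1971).

*Proof of (ii).* Let $\phi_k(x)$ stack the $x_i$ for $i\in N_k$ and the $x_ix_j$ for $\{i,j\}\in\Lambda_k$. By (5), platform $k$'s first-order conditions are

$$\operatorname{Var}(\phi_k)\begin{pmatrix}(p_i)\\(2P_{ij})\end{pmatrix}=\sigma\begin{pmatrix}(\mathbb Ex_i)\\(2\mathbb E[x_ix_j])\end{pmatrix}.\tag{6}$$

Every vector in $\{0,1\}^{N_k}$ has positive probability, so $\operatorname{Var}(\phi_k)$ is positive definite. All moments of (1) are rational functions of the coordinatewise exponential $e^\theta$. Therefore (6) expresses prices as rational functions of $e^\theta$. System (4) thus takes the form $\theta=\Gamma(e^\theta)$, where $\Gamma$ is rational and its denominators do not vanish on the positive orthant.

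If there were infinitely many solutions, the first result would give a nonconstant analytic arc $\theta(t)$ of them. Among the coordinates of $\theta(t)-\theta(0)$, choose a basis $y_1,\dots,y_r$ of their span over $\mathbb Q$. Then $r\ge1$.

Each coordinate of $e^{\theta(t)}$ is a constant times a product of rational powers of $e^{y_1},\dots,e^{y_r}$. It is therefore algebraic over $\mathbb C(e^{y_1},\dots,e^{y_r})$. Because $\theta=\Gamma(e^\theta)$, so are $y_1,\dots,y_r$. The field in Ax's theorem then has transcendence degree at most $r$, a contradiction. ∎

### 3.3 Weak Network Effects

The next theorem is the paper's main result.

**Theorem 2 (Existence, Uniqueness, and Computation).** *For every $K$ and $B$, there are constants $\delta>\varepsilon>0$ with the following property. Consider any market with $K$ platforms, of any size, in which $|b_i|\le B\sigma$ for all $i$ and $\|W\|\le\varepsilon\sigma$.*

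*(i) Exactly one equilibrium satisfies $\|P\|\le\delta\sigma$.*

*(ii) This equilibrium is strict: every unilateral change of tariff, however large, lowers the deviator's revenue. If $K=1$, it is the unique revenue-maximizing tariff.*

*(iii) A randomized algorithm finds it to within $\eta\sigma$, in $\|\cdot\|_\infty$ for $p$ and $\|\cdot\|$ for $P$, with probability at least $1-\beta$. For fixed $K$ and $B$, its running time is polynomial in $|N|$, $1/\eta$, and $\log(1/\beta)$.*

The proof is in Appendix A.2. The algorithm simulates best-response play, estimates the derivatives in (4) from sample moments, and adjusts prices. It never evaluates the normalizing constant in (1).

The condition on $W$ bounds each account's total exposure. It covers a few partners of non-vanishing importance, many partners of vanishing importance, and any mixture of the two.

## 4 Pricing

Equilibrium prices have a simple first-order form. For distinct accounts $l\sim i$, let $s_{il}=m_l/(1-m_i)$ be the probability that the owner uses $l$ when he does not use $i$. For a link $\{i,j\}$, define

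$$\widehat W_{ij}=W_{ij}+\sum_{\{l,l'\}}s_{il}s_{jl'}(W_{ll'}-P_{ll'}),\qquad\alpha_{ij}=\frac{o_i+o_j}{2+o_i+o_j},\qquad o_i=\frac{m_i}{1-m_i}.$$

The sum runs over the links that join the same two agents at rival platforms, with $l\sim i$ and $l'\sim j$. Thus $\widehat W_{ij}$ adds to the pair's benefit the net benefit that a platform denies to its rivals by attracting one of the two agents. Set $\widehat W_{ij}=0$ off the links.

**Proposition 2 (The Commission Rule).** *At the equilibrium of Theorem 2,*

$$P_{ij}=\alpha_{ij}\widehat W_{ij}+\text{error},\tag{7}$$

$$p_i+\sum_jP_{ij}m_j=\frac{\sigma}{1-m_i}-\sum_j\widehat W_{ij}m_j+\text{error}.\tag{8}$$

*The errors are at most $C\|W\|^2/\sigma$, in the norm $\|\cdot\|$ for (7) and for each $i$ in (8). The constant $C$ depends only on $K$ and $B$.*

The proof is in Appendix A.3. Equation (8) has the familiar form of a logit markup less a network discount. It follows from the first-order conditions for access prices alone, and the discount depends on the rivals' commissions. Equation (7) determines those commissions. A monopolist, for example, takes the fraction $\alpha_{ij}$ of a pair's benefit to first order, and so takes more from pairs who are likely to show up.

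**Example 1 (A Symmetric Market).** Let there be $\nu$ agents on each side, with full menus, a common standalone value, and $W_{ij}=w/\nu\neq0$ on every link. By uniqueness, the equilibrium of Theorem 2 is symmetric. Let $m$ be each platform's market share, and let $s=m/(1-m)$. Then (7) gives

$$\frac{P_{ij}}{W_{ij}}=\frac{m\,[1+(K-1)s^2]}{1+m(K-1)s^2}+O(|w|/\sigma).$$

For a monopolist, the leading term is $m$. As $m\to1/K$, it tends to $K/(K^2-K+1)$, which is $2/3$ for two platforms and $3/7$ for three.

The commission affects what each user pays in total. Evaluate the right-hand side of (8) for a duopoly at $m=1/2$:

| Interaction prices | Total payment, to first order |
|---|---|
| None, $P=0$ | $2\sigma-w$ |
| Equilibrium, $P=\frac23W$ | $2\sigma-\frac23w$ |
| Insulating, $P=W$ | $2\sigma-\frac12w$ |

These differences do not shrink as the market grows.

## 5 Large Markets

The **$n$-replica** of a market has $n$ copies of each agent and interaction benefits $W_{ij}/n$. Replication leaves $\|W\|$ unchanged. A price profile that treats copies alike is described by $(p,P)$, with individual interaction prices $P_{ij}/n$.

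The **continuum market** has a unit mass of copies of each agent. Participation rates solve $m=q(m)$, and revenue is $R_k(m)$. This is the standard deterministic model with logit demand. The solutions of $m=q(m)$ are the critical points of

$$f_\theta(m)=h^\top m+\tfrac12m^\top Jm+H(m),$$

where $H(m)$ is the sum over agents of the entropies of their choices.

Call a price profile **regular** if $f_\theta$ has a unique maximizer and a negative definite Hessian there. Near a regular profile, let $\pi_k$ be platform $k$'s revenue at the maximizer.

The Hessian of $H$ is at most $-I$. Hence every profile with $\|J\|<1$ is regular and has a unique solution of $m=q(m)$. Call such a profile an equilibrium of the continuum market if no deviation is profitable, whichever solution for participation follows the deviation.

**Theorem 3 (Selection).**

*(i) Let $(W,b)$ be arbitrary. Suppose that, along a sequence $n\to\infty$, the replicas have equilibria that treat copies alike and converge to a regular profile. Then the limit satisfies*

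$$\frac{\partial\pi_k}{\partial p_i}=0\quad(i\in N_k),\qquad\frac{\partial^2\pi_k}{\partial p_i\partial p_j}=0\quad(\{i,j\}\in\Lambda_k),\qquad k=1,\dots,K.\tag{9}$$

*(ii) The constants in Theorem 2 can be chosen so that, under its hypotheses, the following also holds. For every matrix of interaction prices with $\|P\|\le\delta\sigma$, the continuum market has an equilibrium $(p(P),P)$. Exactly one member of this family satisfies (9). The equilibria that Theorem 2 assigns to the replicas converge to it at rate $1/n$.*

The proof is in Appendix A.4. Condition (9) refers only to the deterministic model. It can therefore be imposed there directly, as a refinement, without computing a Boltzmann distribution.

## 6 Extensions

### 6.1 Same-Side Externalities and Multi-Sided Markets

The proofs do not use the division into two sides. Take any graph on the agents, and link two accounts at a platform when their owners are adjacent. In a replica, let copies be adjacent when their originals are. All the results then hold as stated. This covers HP's stacked markets and their general binary-action games with symmetric effects.

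### 6.2 Anonymous Tariffs

Suppose each platform's access prices and interaction prices are confined to two given linear subspaces. One access price per side and a single commission is an example. Pure equilibria remain finite in number. The first-order conditions are now the projection of (6) on the product of the two subspaces. The matrix $\operatorname{Var}(\phi_k)$ is positive definite on that product, so prices are again rational in $e^\theta$, and the proof of Theorem 1(ii) applies.

## A Appendix: Omitted Proofs

Throughout, money is measured so that $\sigma=1$. Define the gross surplus at platform $k$ by

$$Y_k(x)=\sum_{i\in N_k}b_ix_i+2\sum_{\{i,j\}\in\Lambda_k}W_{ij}x_ix_j.$$

Then $R_k=Y_k-\sum_{i\in N_k}x_iu_i$.

### A.1 Proof of Theorem 1(i)

Identify platform $k$'s tariff with its vector of weights

$$\xi_k(y)=\exp\Big(\sum_{i\in N_k}h_iy_i+\sum_{\{i,j\}\in\Lambda_k}J_{ij}y_iy_j\Big),\qquad y\in\{0,1\}^{N_k}.$$

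Let $\Xi_k$ be the Euclidean closure of the set of these vectors. Every member of $\Xi_k$ has $\xi_k(0)=1$. A profile in $\prod_k\Xi_k$ therefore determines, continuously, a distribution $\mu(x)\propto\prod_k\xi_k(x_{N_k})$ on $X$.

Let $\mathbf 1_i$ be the $i$th unit vector, and extend payoffs by

$$\Pi_k=\mathbb E_\mu Y_k-\sum_{i\in N_k}\ \sum_{x:\ i\text{'s owner is out}}\mu(x+\mathbf 1_i)\log\frac{\mu(x+\mathbf 1_i)}{\mu(x)}.$$

A term is zero if $\mu(x+\mathbf 1_i)=0$, and infinite if only $\mu(x)$ is zero. The extended payoff is upper semicontinuous in $\mu$ and bounded above. If $\xi_k$ is an actual tariff, the payoff equals $\mathbb E_\mu R_k$, which is bounded and continuous in the rivals' weights.

*The added points are strictly dominated.* If the support of $\xi_k$ is not closed under deactivating accounts, then $\Pi_k=-\infty$.

Suppose that it is closed. Put $z_i=\xi_k(\mathbf 1_i)$. For a link, put $z_{ij}=\xi_k(\mathbf 1_i+\mathbf 1_j)/(z_iz_j)$ if $z_iz_j>0$, and $z_{ij}=1$ otherwise. Then

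$$\xi_k(y)=\prod_i z_i^{y_i}\prod_{\{i,j\}} z_{ij}^{y_iy_j}.$$

This follows by taking limits if every active account has $z_i>0$, and from closedness of the support otherwise.

If no $z$ is zero, $\xi_k$ is an actual tariff. Otherwise, replace each zero by a small $\eta>0$. Revenue on the old support is unchanged, and so is the distribution conditional on that support. The new profiles have positive probability, and their revenues tend to $+\infty$ as $\eta\to0$. For small $\eta$, the new tariff is therefore strictly better against all rival weights.

*Passing to the limit.* Confine all prices to $[-L,L]$. This game has compact strategy sets and continuous payoffs, so it has a mixed equilibrium $\lambda^L$ (Glicksberg, 1952). Each platform earns at least zero, because it can charge nothing. Since $\sum_k\Pi_k$ is bounded above, Markov's inequality gives $\lambda^L(\sum_k\Pi_k<-M)=O(1/M)$, uniformly in $L$.

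The set of distributions $\mu$ with $\sum_k\Pi_k\ge-M$ is compact. Each member has a support that is closed under deactivation, and so has $\mu(0)>0$. Thus $\mu(0)$ is bounded away from zero on this set. Because $\xi_k(y)\le1/\mu(0)$, the measures $\lambda^L$ are tight.

Let $\lambda$ be a weak limit along a subsequence. It is a product measure. For every actual tariff $\xi_k'$,

$$\Pi_k(\lambda)\ge\limsup_L\Pi_k(\lambda^L)\ge\lim_L\Pi_k(\xi'_k,\lambda^L_{-k})=\Pi_k(\xi'_k,\lambda_{-k}).$$

The added points are strictly dominated, so $\lambda_k$ is concentrated on actual tariffs that are best responses. Hence $\lambda$ is a mixed equilibrium. For $K=1$, any such best response is optimal. ∎

### A.2 Proof of Theorem 2

The positive constants $C$ and $c$, and the constants implicit in $O(\cdot)$, depend only on $K$ and $B$. Four small constants $\rho,r,\delta,\varepsilon$ are chosen in that order.

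For $l\sim i$, let $\gamma_{il}=q_i(\mathbf 1\{i=l\}-q_l)$. This is the covariance of $x_i$ and $x_l$ conditional on the other agents' choices. Let $\partial_if$ be the change in a function $f$ when the owner of $i$ moves from being out to using $i$. It does not depend on that owner's current choice. The generator of the revision process is

$$\mathcal Lf=\sum_{i\in N}(q_i-x_i)\,\partial_if,$$

and $\mathbb E\mathcal Lf=0$ for every $f$.

For agents $a$ and $a'$, let $D_{aa'}$ be the sum of $|J_{ij}|$ over accounts $i$ of $a$ and $j$ of $a'$. The matrix $D$ is symmetric, with row sums at most $K\|J\|$. A change in the choice of $a'$ moves the conditional law of $a$ by at most $D_{aa'}$ in total variation.

**Lemma A.1 (Dobrushin's Comparison).** *Suppose $K\|J\|\le1/2$, and let $\mu'$ be any distribution with full support. Let $\zeta_a$ be the $\mu'$-expected total variation distance between agent $a$'s conditional laws under $\mu'$ and $\mathbb P_\theta$. Then the two distributions have a coupling whose disagreement probabilities $(d_a)$ satisfy $\|d\|_1\le2\|\zeta\|_1$ and $\|d\|_2\le2\|\zeta\|_2$.*

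*Proof.* Run the two revision chains together, updating the same agent and coupling his choices maximally. Any stationary law of the joint chain is a coupling with $d\le\zeta+Dd$. The matrix $D$ has norm at most $1/2$ on $\ell_1$ and on $\ell_2$. ∎

#### Step 1: No network effects

When $J=W=0$, agents are independent, and

$$\frac{\partial\Pi_k}{\partial h_i}=\gamma_{ii}\,(b_i-g_i(h)),\qquad g_i(h)=h_i+1+o_i(h),\qquad o_i(h)=\frac{e^{h_i}}{1+\sum_{l\sim i,\,l\ne i}e^{h_l}}.$$

Row $i$ of the Jacobian of $g$ has the diagonal entry $1+o_i$ and the off-diagonal entries $-o_is_{il}$, where $\sum_ls_{il}<1$. The Jacobian and its averages along segments are therefore diagonally dominant with margin one. Hence

$$\|g(h)-g(h')\|_\infty\ge\|h-h'\|_\infty.\tag{A.1}$$

The range of $g$ is open and closed, so $g$ is a bijection. Let $h^0=g^{-1}(b)$ and $\theta^0=(h^0,0)$. By (A.1), $\|h^0\|_\infty\le B+2$.

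#### Step 2: The gain from a deviation

Fix $\theta$ and $k$. Since $\mathbb E[x_iu_i]=\mathbb E[q_iu_i]$ and the chain is irreducible, there is a function $V$, unique up to a constant, such that

$$Y_k-\sum_{i\in N_k}q_iu_i+\mathcal LV=\Pi_k\quad\text{at every }x.\tag{A.2}$$

For $i\in N_k$, define

$$\omega_i=\sum_{l\sim i}\gamma_{il}\,\partial_lV-\gamma_{ii}u_i-q_i.\tag{A.3}$$

Let primes refer to an arbitrary deviation by platform $k$. Its revenue is $\Pi_k'=\mathbb E'[Y_k-\sum_{i\in N_k}q_i'u_i'+\mathcal L'V]$. Subtracting (A.2) gives

$$\Pi'_k-\Pi_k=\sum_{i\in N_k}\mathbb E'\Big[\sum_{l\sim i}(q'_l-q_l)\,\partial_lV-(q_i'u_i'-q_iu_i)\Big].\tag{A.4}$$

Differentiating at $\theta'=\theta$ gives

$$\frac{\partial\Pi_k}{\partial h_i}=\mathbb E\omega_i,\qquad\frac{\partial\Pi_k}{\partial J_{ij}}=\mathbb E[\omega_ix_j+\omega_jx_i].\tag{A.5}$$

By (3), it follows that

$$\frac{\partial^2\Pi_k}{\partial h_i\partial h_j}=\operatorname{Cov}(\omega_i,x_j)+\operatorname{Cov}(\omega_j,x_i).\tag{A.6}$$

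Let $\Delta_i=q_i'-q_i$. The deviation changes only $u_i$ among the utilities of $i$'s owner. Therefore $q_l'-q_l=\Delta_i\gamma_{il}/\gamma_{ii}$ for $l\sim i$, and $u_i-\log(q_i/(1-q_i))$ is unchanged. The function $q\log(q/(1-q))$ has second derivative $1/(q(1-q)^2)>6$. Hence

$$q'_iu'_i-q_iu_i\ge\Big(u_i+\frac1{1-q_i}\Big)\Delta_i+3\Delta_i^2.$$

Substituting into (A.4) yields

$$\Pi_k'-\Pi_k\le\sum_{i\in N_k}\mathbb E'\Big[\frac{\omega_i\Delta_i}{\gamma_{ii}}-3\Delta_i^2\Big].\tag{A.7}$$

#### Step 3: Estimates that do not depend on market size

Every function on $X$ has a unique expansion $f=\sum_Sf_Sx_S$. Here $x_S=\prod_{i\in S}x_i$, and $S$ ranges over sets with at most one account per agent. Define

$$|f|_*=\sum_S2^{|S|}|f_S|,\qquad|f|_j=\sum_{S\ni j}2^{|S|}|f_S|.$$

A product of monomials is a monomial or zero. Therefore $|fg|_*\le|f|_*|g|_*$ and $|fg|_j\le|f|_j|g|_*+|f|_*|g|_j$. It follows that families $f=(f_i)_{i\in N}$ of complex functions, multiplied componentwise, form a Banach algebra $\mathcal A$ with norm

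$$\|f\|_{\mathcal A}=\max_i|f_i|_*+\max_j\sum_i|f_i|_j.$$

The operation $f\mapsto(\sum_{l\sim i}f_l)_i$ has norm at most $K$.

Let $\Omega$ be the set of complex $(h,J,W)$ with $\|h-h^0\|_\infty$, $\|J\|$, and $\|W\|$ all below $\rho$. On $\Omega$, we have $\|u-h^0\|_{\mathcal A}\le5\rho$. Let $q^0$ be the constant family of choice probabilities at $\theta^0$. Then

$$q_i=\frac{q_i^0e^{u_i-h_i^0}}{1+\sum_{l\sim i}q_l^0(e^{u_l-h^0_l}-1)}.$$

For small $\rho$, the family $q$ is therefore holomorphic on $\Omega$, with $\|q\|_{\mathcal A}\le3/2$.

*Inverting the generator.* Put $f^\flat=\sum_{S\ne\emptyset}f_Sx_S/|S|$ and $\mathcal Kf=\sum_iq_i\partial_if^\flat$. Thus $\mathcal K1=0$ and $\mathcal Kx_S=|S|^{-1}\sum_{i\in S}q_ix_{S\setminus i}$. Summing over monomials gives

$$|\mathcal Kf|_*\le\tfrac12\max_i|q_i|_*\,|f|_*,\qquad|\mathcal Kf|_j\le\tfrac12\max_i|q_i|_*\,|f|_j+\tfrac12\sum_i|q_i|_j|f|_i.$$

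So $\mathcal K$ contracts each of $|f|_*$, $\max_j|f|_j$, and, acting componentwise, $\|f\|_{\mathcal A}$ by the factor $3/4$.

Let $F=\sum_{t\ge0}\mathcal K^tf$. Each of these three quantities is at most four times as large for $F$ as for $f$. Moreover,

$$\mathcal LF^\flat=\mathcal KF-F+F_\emptyset=F_\emptyset-f.$$

For real parameters, it follows that $\mathbb Ef=F_\emptyset$. Use this formula to extend $\mathbb E$ holomorphically to $\Omega$, and put $\mathcal Gf=F^\flat$. Then

$$-\mathcal L\mathcal Gf=f-\mathbb Ef,\qquad|\mathbb Ef|\le4|f|_*,\qquad\mathcal G1=0.$$

*Bounding $\omega$.* Apply this construction to $f=Y_k-\sum_{i\in N_k}q_iu_i$, for which $\max_j|f|_j\le C$. The function $V=F^\flat$ solves (A.2) and satisfies

$$|\partial_lV|_*\le\tfrac12|F|_l,\qquad\sum_l|\partial_lV|_j\le\tfrac12|F|_j.$$

Hence $(\partial_lV)_l$ is bounded in $\mathcal A$. By (A.3), so is $\omega=(\omega_i)_{i\in N}$, where each account uses the $V$ of its own platform.

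Let $\chi_i=\mathcal G\omega_i$. Then $\|\chi\|_{\mathcal A}\le C$. Also $\sum_l|\chi_i|_l\le4|\omega_i|_*\le C$, because $\mathcal G$ divides each coefficient by $|S|$.

If $J=W=0$, then $V$ is linear, $\omega$ is constant, and $\chi=0$. The Schwarz lemma therefore gives

$$\|\chi\|_{\mathcal A}\le C(\|J\|+\|W\|).\tag{A.8}$$

*Bounding the first-order conditions.* Let $\Phi(\theta;W)$ collect, over all platforms, the vector $(\partial\Pi_k/\partial h_i)$ and the symmetric matrix $(\partial^2\Pi_k/\partial h_i\partial h_j)$ on the links. Measure both $\theta$ and $\Phi$ by the larger of $\|\cdot\|_\infty$ on the vector and $\|\cdot\|$ on the matrix. Conditioning on the other agents gives

$$\operatorname{Cov}(\omega_i,x_j)=-\mathbb E[x_j\mathcal L\chi_i]=\mathbb E\sum_{l\sim j}\gamma_{jl}\,\partial_l\chi_i.$$

The last expression is holomorphic on $\Omega$ and bounded by $C\sum_{l\sim j}|\chi_i|_l$. The sum of this bound over either $i$ or $j$ is at most $C$. By (A.5) and (A.6), $\Phi$ is holomorphic and bounded by $C$ on $\Omega$. By Cauchy's estimates, its first and second derivatives are bounded by $C$ on the domain of radius $\rho/2$.

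#### Step 4: Solving the first-order conditions

We have $\Phi(\theta^0;0)=0$. To compute $A=D_\theta\Phi(\theta^0;0)$, expand revenue to first order in $(J,W)$ at fixed $h$:

$$\Pi_k\simeq\sum_{i\in N_k}p_im_i+2\sum_{\{i,j\}\in\Lambda_k}P_{ij}m_im_j+\sum_{\{l,l'\}\in\Lambda}J_{ll'}(m_{l'}v_l+m_lv_{l'}).\tag{A.9}$$

Moments on the right are taken at $J=0$. The quantity $v_l=\operatorname{Cov}(x_l,\sum_{i\in N_k}p_ix_i)$ equals $p_i\gamma_{il}$ if $l\sim i\in N_k$. It is zero if the owner of $l$ has no account at $k$.

For $l\sim i$,

$$\frac{\partial m_l}{\partial h_i}=\gamma_{il},\qquad\frac{\partial v_l}{\partial h_i}=\gamma_{il}\big(p_i(1-2m_i)-1\big).$$

At $h^0$ we have $p_i=1/(1-m_i)$, so the second derivative in this display equals $-o_i\gamma_{il}$. Also $\gamma_{il}=-\gamma_{ii}s_{il}$ for $l\ne i$. Hence, at $h^0$ and to first order,

$$\frac{\partial^2\Pi_k}{\partial h_i\partial h_j}\simeq\gamma_{ii}\gamma_{jj}\big[2(W_{ij}-J_{ij})-(o_i+o_j)\widehat J_{ij}\big],\qquad\widehat J_{ij}=J_{ij}+\sum_{\{l,l'\}}s_{il}s_{jl'}J_{ll'}.\tag{A.10}$$

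The sum runs over rival links, as in Section 4.

The operator $A$ is block triangular, because the matrix part of $\Phi$ vanishes for every $h$ when $J=W=0$. Its first diagonal block is $A_{11}=-\operatorname{diag}(\gamma_{ii})Dg(h^0)$, whose inverse is bounded by Step 1.

By (A.10), the second diagonal block splits into one system of size at most $K$ for each pair of agents. After division by $-\gamma_{ii}\gamma_{jj}$, a row has the diagonal entry $2+o_i+o_j$ and an off-diagonal sum of at most $o_i+o_j$. Each system thus has a bounded inverse. Summing over partners bounds the inverse of the block in $\|\cdot\|$, at the cost of a factor $K$. The off-diagonal block is bounded by Step 3. Therefore $\|A^{-1}\|\le C$.

Choose $r$ so small that $\theta\mapsto\theta-A^{-1}\Phi(\theta;W)$ is $\frac12$-Lipschitz on the real ball $\mathcal B$ of radius $r$ around $\theta^0$ whenever $\|W\|\le r$. This map moves $\theta^0$ by at most $C\|W\|$. For small $\varepsilon$, it therefore maps $\mathcal B$ into the concentric ball of radius $3r/4$. So $\Phi$ has a unique zero $\theta^*$ in $\mathcal B$, and

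$$\|\theta^*-\theta^0\|\le C\|W\|.\tag{A.11}$$

In particular, $\|P^*\|\le C\varepsilon\le\delta$.

The same argument applies to the vector part of $\Phi$ alone, with $A_{11}$ in place of $A$. For each fixed $J$ with $\|J\|\le2\delta$, it gives a unique $h$ within $r$ of $h^0$ that solves the first-order conditions for access prices. This solution satisfies $\|h-h^0\|_\infty\le C(\|J\|+\|W\|)$.

#### Step 5: Every deviation loses revenue

Take $\theta=\theta^*$ and an arbitrary deviation by platform $k$. For $i,j\in N_k$, define

$$\tau_i=\tanh\frac{u_i'-u_i}{2},\qquad T_{ij}=\tanh\frac{J'_{ij}-J_{ij}}2,\qquad e_i=(\mathbb E'\tau_i^2)^{1/2}.$$

The matrix $T$ is symmetric and supported on $\Lambda_k$. Direct calculation gives

$$\Delta_i=\frac{2\gamma_{ii}\tau_i}{1+(2q_i-1)\tau_i}.$$

At $\theta^*$, each $q_i(x)$ lies in $[c,1-c]$. Hence $c|\tau_i|\le|\Delta_i|\le C|\tau_i|$ and $\Delta_i/\gamma_{ii}=2\tau_i+O(\tau_i^2)$.

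Since $\mathbb E\omega_i=0$,

$$\omega_i=-\mathcal L\chi_i=\sum_S\chi_{i,S}\sum_{l\in S}(x_l-q_l)x_{S\setminus l}.\tag{A.12}$$

By (A.8) and (A.11), $\|\chi\|_{\mathcal A}\le C\varepsilon$, and so $|\omega_i(x)|\le C\varepsilon$ at every $x$. Inequality (A.7) becomes

$$\Pi'_k-\Pi_k\le2\sum_{i\in N_k}\mathbb E'[\tau_i\omega_i]-(c-C\varepsilon)\sum_{i\in N_k}e_i^2.\tag{A.13}$$

It remains to show that the first sum is $O(\varepsilon\sum_ie_i^2)$.

*Bounding $T$.* We use the identity $\tanh y-\tanh y'=\tanh(y-y')(1-\tanh y\tanh y')$. Apply it to the two values of $\tau_i$ at $x_j=1$ and $x_j=0$, one of which is the current value. It gives $|\partial_j\tau_i-T_{ij}|\le|T_{ij}||\tau_i|$ at every $x$. Also $|\gamma'_{jl}-\gamma_{jl}|\le C|\tau_j|$ for $l\sim j$. Therefore

$$\gamma'_{jl}\,\partial_j\tau_i=\gamma_{jl}T_{ij}+O\big(|T_{ij}|(|\tau_i|+|\tau_j|)\big).\tag{A.14}$$

The function $\tau_i$ depends on the owner of $j$ only through $x_j$. Conditioning on the other agents gives

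$$\mathbb E'[\tau_i(x_j-q_j')]=\mathbb E'[\gamma_{jj}'\partial_j\tau_i]=T_{ij}\,\mathbb E'\gamma_{jj}+O(e_i+e_j).$$

The left-hand side is at most $e_i$ in absolute value, and $\gamma_{jj}\ge c$. Thus

$$|T_{ij}|\le C(e_i+e_j).\tag{A.15}$$

*Comparing the two distributions.* For an agent $a$, let $e_a=e_i$ if he owns $i\in N_k$, and $e_a=0$ if he has no account at $k$. Lemma A.1 couples the two distributions with $\|d\|_2\le C\|e\|_2$. For each account $l$ of agent $a$, put $z_l=e_a+d_a+(Dd)_a$. Then $\sum_{l\in N}z_l^2\le C\sum_ie_i^2$.

I claim that, for $i\in N_k$ and $l\in S$,

$$\mathbb E'[\tau_i(x_l-q_l)x_{S\setminus l}]=\sum_{j\in N_k}T_{ij}\,\mathbb E[x_j(x_l-q_l)x_{S\setminus l}]+O\Big(\big(z_i+\textstyle\sum_{l'\in S}z_{l'}\big)^2\Big).\tag{A.16}$$

A term of the sum on the right vanishes unless $j\sim l$. If the owner of $l$ has no account at $k$, then $q_l'=q_l$ and $\tau_i$ does not depend on him. In that case the left-hand side vanishes as well.

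Otherwise, let $j$ be his account at $k$. The sum on the right equals $T_{ij}\mathbb E[\gamma_{jl}x_{S\setminus l}]$. The left-hand side equals

$$\mathbb E'[\tau_i(q_l'-q_l)x_{S\setminus l}]+\mathbb E'[\gamma'_{jl}\,\partial_j\tau_i\,x_{S\setminus l}].$$

The first term is $O(e_ie_j)$. By (A.14) and (A.15), the second is $T_{ij}\mathbb E'[\gamma_{jl}x_{S\setminus l}]+O((e_i+e_j)^2)$. Finally, the coupling gives

$$\big|(\mathbb E'-\mathbb E)[\gamma_{jl}x_{S\setminus l}]\big|\le C\sum_{l'\in S}z_{l'}.$$

Here the change in $\gamma_{jl}$ is controlled by $Dd$, and the change in $x_{S\setminus l}$ by $d$. Together with (A.15), this proves (A.16).

*Summing.* Multiply (A.16) by $\chi_{i,S}$ and sum over $l$, $S$, and $i$, using (A.12). The main terms add up to

$$\sum_{i,j\in N_k}T_{ij}\mathbb E[x_j\omega_i]=\sum_{\{i,j\}\in\Lambda_k}T_{ij}\,\mathbb E[x_j\omega_i+x_i\omega_j]=0,$$

by (A.5) and the first-order conditions for interaction prices. By Cauchy–Schwarz and $|S|(|S|+1)\le2^{|S|+1}$, the errors add up to at most

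$$C\sum_i\sum_S2^{|S|}|\chi_{i,S}|\Big(z_i^2+\sum_{l\in S}z_l^2\Big)\le C\|\chi\|_{\mathcal A}\sum_lz_l^2\le C\varepsilon\sum_ie_i^2.$$

For small $\varepsilon$, (A.13) now gives $\Pi_k'-\Pi_k\le-c\sum_ie_i^2$. Since $\mathbb P_{\theta'}$ has full support, all the $e_i$ vanish only if $\theta'=\theta^*$. Thus $\theta^*$ is a strict equilibrium. This proves (ii) and the existence claim in (i).

#### Step 6: Uniqueness

Consider any equilibrium with $\|P\|\le\delta$, so that $\|J\|\le2\delta$. By (5), for $i\in N_k$,

$$\mathbb E[R_k\mid x_i=1]-\mathbb E[R_k\mid x_i=0]=\frac1{1-m_i}.$$

Fix two possible choices of $i$'s owner, and apply Lemma A.1 to the two conditional laws of the remaining agents. They can be coupled with at most $2K\|J\|$ disagreements in expectation. Each disagreement changes $R_k$ by at most $\|p\|_\infty+2\|P\|$. Activating $i$ changes it by $p_i+O(\delta)$. Therefore

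$$p_i=\frac1{1-m_i}+O\big(\delta(1+\|p\|_\infty)\big).\tag{A.17}$$

At every $x$, the odds $q_i/(1-q_i)$ are within a factor $e^{2\|J\|}$ of $o_i(h)$. Hence so are the odds $m_i/(1-m_i)$. Moreover, $o_i(h)\le e^{B-p_i}$.

Choose $i$ with $|p_i|=\|p\|_\infty$. If $p_i\ge0$, then (A.17) gives $\|p\|_\infty\le1+e^{B+1}+C\delta(1+\|p\|_\infty)$. If $p_i<0$, it gives $\|p\|_\infty\le C\delta(1+\|p\|_\infty)$. For small $\delta$, either case implies $\|p\|_\infty\le C$.

Now (A.17) reads $g(h)=b+O(\delta)$. By (A.1), $\|h-h^0\|_\infty\le C\delta$. For small $\delta$, the equilibrium lies in $\mathcal B$ and so equals $\theta^*$. This proves (i).

#### Step 7: Computation

The vector $h^0$ can be approximated agent by agent, by grid search in at most $K$ dimensions, using (A.1). The operator $A$ is explicit from (A.9). A small error in $A$ preserves the contraction of Step 4 and does not move its fixed point.

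Iterate that contraction $O(\log(1/\eta))$ times, evaluating $\Phi$ to within $c\min(\eta,1)$ each time. The iterates remain in $\mathcal B$ and end within $\eta$ of $\theta^*$.

By the proof of Proposition 1, each entry of $\Phi$ is a polynomial of bounded degree in moments of order at most four. It has polynomially many terms, with bounded coefficients. It is therefore enough to estimate these moments to inverse-polynomial accuracy.

Couple two copies of the revision chain as in Lemma A.1. The expected number of disagreeing agents is multiplied by at most $1-1/(2|N|)$ at each step. Draws from (1), to any inverse-polynomial accuracy in total variation, thus take polynomial time. Hoeffding's inequality and a union bound complete the proof of (iii). ∎

### A.3 Proof of Proposition 2

Expand $\Phi(\theta^*;W)=0$ around $(\theta^0;0)$. By Step 3 and (A.11), the remainder is $O(\|W\|^2)$. Since $\widehat J=\widehat W-P$, equation (A.10) gives

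$$2P_{ij}=(o_i+o_j)(\widehat W_{ij}-P_{ij})$$

up to that remainder. The coefficients here are evaluated at $\theta^0$. Each $m_i$ is bounded and holomorphic on $\Omega$, so evaluating them at $\theta^*$ adds an error of the same order. This proves (7).

For (8), consider $\operatorname{Cov}(x_i,R_k)-p_im_i(1-m_i)$. By (5) and Step 3, it is bounded and holomorphic on $\Omega$. It vanishes when $J=W=0$.

For distinct $i,j\in N_k$, to first order, $\operatorname{Cov}(x_i,x_j)$ equals $\gamma_{ii}\gamma_{jj}\widehat J_{ij}$ if the two accounts are linked, and zero otherwise. Also $p_j\gamma_{jj}=m_j$ at $\theta^0$. Hence

$$\operatorname{Cov}(x_i,R_k)=m_i(1-m_i)\Big[p_i+\sum_j(\widehat J_{ij}+2P_{ij})m_j\Big]+O(\|W\|^2).$$

The first-order condition sets this expression equal to $m_i$, which gives (8). By the last paragraph of Step 4, the same derivation applies when $P$ is held fixed at $0$ or at $W$. ∎

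### A.4 Proof of Theorem 3

Let $\pi_k^n$ be platform $k$'s revenue in the $n$-replica, divided by $n$, at prices that treat copies alike.

**Lemma A.2.** *Near a regular profile, $\pi_k^n-\pi_k$ and each of its derivatives are $O(1/n)$, uniformly in prices. The constants may depend on the market, the profile, and the derivative.*

*Proof.* The argument is Laplace's method. Near the profile, the maximizer $m(\theta)$ of $f_\theta$ is unique, interior, nondegenerate, and smooth in $\theta$. Let $\psi(\theta)=f_\theta(m(\theta))$, and let $Z_n(\theta)$ be the normalizing constant of (1) in the replica.

Group profiles by their participation rates $m\in n^{-1}\mathbb Z^N$. Insert a smooth cutoff that equals one near the maximizer and has small support. The omitted part of $e^{-n\psi}Z_n$ is exponentially small, as is each of its $\theta$-derivatives.

On the support of the cutoff, Stirling's series writes the number of profiles with rates $m$ as $c_na_n(m)e^{nH(m)}$. Here $c_n$ is a power of $n$. The function $a_n$ is bounded away from zero and bounded together with each of its derivatives, uniformly in $n$.

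Substitute $m=m(\theta)+y/\sqrt n$. Let $G_n(y;\theta)$ be the cutoff times $a_n(m)e^{n(f_\theta(m)-\psi(\theta))}$. By nondegeneracy, $G_n$ and each of its derivatives in $(y,\theta)$ are bounded by a polynomial in $y$ times a fixed Gaussian, uniformly in $n$. Its integral is bounded away from zero.

Poisson summation expresses the lattice sum of $G_n$ as

$$n^{|N|/2}\sum_{\ell\in\mathbb Z^N}\widehat G_n(\sqrt n\,\ell;\theta)\,e^{-2\pi\mathrm i\,n\,\ell\cdot m(\theta)},$$

where $\widehat G_n$ is the Fourier transform in $y$. The sum over $\ell\ne0$ and each of its $\theta$-derivatives decay faster than any power of $n$.

Thus $\log Z_n-n\psi$ is a constant plus a function whose derivatives are bounded uniformly in $n$. Apply the operator $\sum_{i\in N_k}p_i\,\partial/\partial h_i+2\sum_{\{i,j\}\in\Lambda_k}P_{ij}\,\partial/\partial J_{ij}$ to $n^{-1}\log Z_n$ and to $\psi$. The results are $\pi_k^n$ and $\pi_k$, respectively. ∎

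*Part (i).* Summing (4) over copies shows that $\pi_k^n$ satisfies (9) at each of the equilibria. Lemma A.2 passes these equations to the limit.

*Part (ii).* On profiles that treat copies alike, the map $\Phi$ of the replica becomes

$$\Phi^n=\Big(\frac{\partial\pi_k^n}{\partial h_i},\frac{\partial^2\pi_k^n}{\partial h_i\partial h_j}\Big).$$

The norm is the same, because each individual matrix entry is $1/n$ times the displayed one and occurs $n$ times in its row. By (A.9), the derivative $A$ is the same for all $n$.

We may take $r<1$, so that every profile in $\mathcal B$ is regular. By Lemma A.2, $\Phi^n$ converges with its derivatives to the corresponding map $\Phi^\infty$ of the continuum market. The estimates of Step 4 are uniform in $n$ and therefore hold for $\Phi^\infty$. They have two consequences.

First, for each $P$ with $\|P\|\le\delta$, there is a unique $h$ within $r$ of $h^0$ that solves the continuum market's first-order conditions for access prices. This defines $p(P)$.

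Second, $\Phi^\infty$ has a unique zero $\theta^\infty$ in $\mathcal B$. Its interaction prices have norm at most $C\varepsilon\le\delta$, so it is the only member of the family that satisfies (9).

By uniqueness, the equilibrium $\theta^n$ of Theorem 2 in the $n$-replica treats copies alike. The contraction property and Lemma A.2 give

$$\|\theta^n-\theta^\infty\|\le C\|\Phi^n(\theta^\infty)\|=O(1/n).$$

It remains to show that every $(p(P),P)$ is an equilibrium of the continuum market. Let $m^*$ be its participation vector, and fix $k$. For $m\in[0,1]^N$, define

$$M(m)=Y_k(m)-\sum_{i\in N_k}q_i(m)u_i(m)+v^\top(q(m)-m),$$

where $v$ is chosen so that $\nabla M(m^*)=0$. The Jacobian of $q$ has absolute row and column sums $O(\delta)$. Hence $v$ exists and $\|v\|_\infty\le C$. The Hessian of $M$ has operator norm $O(\delta)$, and $M(m^*)=\pi_k$.

Take any deviation and any solution of $m'=q'(m')$. The deviator's revenue is

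$$M(m')+\sum_{i\in N_k}\Big[\sum_{l\sim i}(q_l'-q_l)v_l-(q_i'u_i'-q_iu_i)\Big],$$

with the brackets evaluated at $m'$. Define $\omega_i(m)$ by (A.3), with $v_l$ in place of $\partial_lV$. Differentiating the display gives $\omega_i(m^*)=\partial\pi_k/\partial h_i=0$. Hence $\|\omega(m')\|_2\le C\delta\|m'-m^*\|_2$.

Moreover, $m'-m^*=[q'(m')-q(m')]+[q(m')-q(m^*)]$. This implies $\|m'-m^*\|_2\le C\|\Delta\|_2$, where $\Delta_i=q_i'(m')-q_i(m')$ for $i\in N_k$. The pointwise inequality behind (A.7) now bounds the gain from the deviation by

$$C\delta\|m'-m^*\|_2^2+C\|\omega(m')\|_2\|\Delta\|_2-3\|\Delta\|_2^2\le(C\delta-3)\|\Delta\|_2^2.$$

For small $\delta$, this is nonpositive. ∎

## References

Armstrong, Mark, "Competition in Two-Sided Markets," *RAND Journal of Economics*, 2006, *37* (3), 668–691.

Ax, James, "On Schanuel's Conjectures," *Annals of Mathematics*, 1971, *93* (2), 252–268.

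Chan, Lester T., "Divide and Conquer in Two-Sided Markets: A Potential-Game Approach," *RAND Journal of Economics*, 2021, *52* (4), 839–858.

Chen, Ying-Ju, Yves Zenou, and Junjie Zhou, "Competitive Pricing Strategies in Social Networks," *RAND Journal of Economics*, 2018, *49* (3), 672–705.

Chica, Cristian, Yinglong Guo, and Gilad Lerman, "Competition and Collusion in Two-Sided Markets with an Outside Option," 2025, arXiv:2505.06109.

Dobrushin, Roland L., "Prescribing a System of Random Variables by Conditional Distributions," *Theory of Probability and Its Applications*, 1970, *15* (3), 458–486.

Ekmekci, Mehmet, Alexander White, and Lingxuan Wu, "Platform Competition and Interoperability: The Net Fee Model," working paper, 2022.

Glicksberg, Irving L., "A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points," *Proceedings of the American Mathematical Society*, 1952, *3* (1), 170–174.

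Holley, Richard A. and Daniel W. Stroock, "Applications of the Stochastic Ising Model to the Gibbs States," *Communications in Mathematical Physics*, 1976, *48*, 249–265.

Hoshino, Tetsuya and Romans Pancs, "Estimating Pair-Specific Network Effects in Binary-Action Games: Two-Sided Markets via Restricted Boltzmann Machines," working paper, 2026.

Howard, Ronald A., *Dynamic Programming and Markov Processes*, MIT Press, 1960.

Klemperer, Paul D. and Margaret A. Meyer, "Supply Function Equilibria in Oligopoly under Uncertainty," *Econometrica*, 1989, *57* (6), 1243–1277.

Li, Weiming, Jing Sun, Xinxi Song, and Bin Wu, "From Centrality Discounts to Centrality Premia: Interoperability and Platform Competition in Social Networks," 2026, arXiv:2607.09269.

Reisinger, Markus, "Two-Part Tariff Competition between Two-Sided Platforms," *European Economic Review*, 2014, *68*, 168–180.

Tan, Guofu and Junjie Zhou, "The Effects of Competition and Entry in Multi-Sided Markets," *Review of Economic Studies*, 2021, *88* (2), 1002–1030.

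van den Dries, Lou and Chris Miller, "On the Real Exponential Field with Restricted Analytic Functions," *Israel Journal of Mathematics*, 1994, *85*, 19–56.

Weyl, E. Glen, "A Price Theory of Multi-Sided Platforms," *American Economic Review*, 2010, *100* (4), 1642–1672.

White, Alexander and E. Glen Weyl, "Insulated Platform Competition," working paper, 2016.

Wilkie, Alex J., "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function," *Journal of the American Mathematical Society*, 1996, *9* (4), 1051–1094.
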